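# An Excess-Loss Identity for Proving the Consistency of Diffusive Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The energy of a diffusion model can be learned by adding to denoising score matching a loss that asks the model to recognize the noise level of a sample. OuYang, Grenioux and Hernández-Lobato (2026) introduced this *Diffusive Classification* (`DiffCLF`) objective. Their main theorem says that the true marginals are the unique minimizer of the joint loss, and that the empirical minimizer is consistent and asymptotically normal with an explicit covariance. Their proof expands derivatives of density ratios, first at fixed times and then at random times. We give a short proof without these expansions. It writes the excess loss as the mean of two nonnegative terms that vanish to second order at the truth. The sign of these terms gives optimality, their zeros give uniqueness, and their first two derivatives give the limit law. The proof needs no connectedness hypothesis and only one of the two original nondegeneracy hypotheses. We also state the regularity conditions that the original argument leaves implicit, and show by example that they cannot be omitted.

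## 1 Introduction

Energy-based models (EBMs) describe a distribution through its unnormalized log-density. Their likelihood is intractable, so they are commonly fitted by regression on the score (Hyvärinen, 2005; Vincent, 2011) or by classification against another distribution (Gutmann & Hyvärinen, 2012). For any such surrogate, one wants to know whether it identifies the true density and how its minimizer fluctuates with the sample.

`DiffCLF` (OuYang et al., 2026) combines the two approaches for time-dependent EBMs, by adding a classification loss over $N$ random noise levels to Denoising Score Matching (DSM). Propositions 3.1–3.3 of that paper answer both questions, and together they form its main theorem. To our knowledge, the original argument is the only proof available. It takes several pages of matrix calculus, and most of the terms it produces eventually cancel.

These cancellations have a common cause: the class probabilities predicted by the model sum to one. If this fact is used before differentiating, the terms never appear.

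**Contributions.**

- We derive all three propositions, with the same covariance formula, from one elementary lemma.
- We remove the connectedness hypothesis from the uniqueness statement, and also describe the minimizers when the model is not normalized.
- We show that either of the two original nondegeneracy hypotheses suffices, and we turn the approximate formula for the mean squared error into a limit theorem.

## 2 Preliminary

### 2.1 General framework

We work in the setting of OuYang et al. (2026). For $t\in[0,T]$, let $p_t$ be the density on $\mathbb R^d$ of

$$Y_t=X_t+\gamma(t)Z, \tag{1}$$

where $Z$ is a standard Gaussian vector independent of $X_t$. The DSM loss is defined only if $\gamma(t)\neq0$ for almost every $t$. At such times $p_t$ is a Gaussian convolution, so it is smooth and **positive on all of $\mathbb R^d$**. Differentiating the convolution gives Tweedie's formula,

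$$\nabla\log p_t(Y_t)=-\mathbb E[Z\mid Y_t]/\gamma(t). \tag{2}$$

Throughout, $\nabla$ acts on the space variable and $\nabla_\theta$ on the parameter.

**Model.** For $\theta\in\Theta$, let $p_t^\theta=\exp(-U_t^\theta+F_t^\theta)$, where $F_t^\theta$ is a scalar. The function $\log p_t^\theta(y)$ is measurable in $(t,y)$, and continuous and weakly differentiable in $y$. The model is *normalized* if every $p_t^\theta$ integrates to one.

**Losses.** Fix $N\ge2$. One *draw* consists of independent uniform times $\mathbf t=(t_1,\dots,t_N)$ and $\tau$, together with samples $Y_i\sim p_{t_i}$ and $\tilde Y=X_\tau+\gamma(\tau)Z$. Given the times, $Y_1,\dots,Y_N$ and $(X_\tau,Z)$ are independent. The model's class probabilities and the two losses are

$$w_i^\theta(y)=\frac{p^\theta_{t_i}(y)}{\sum_jp^\theta_{t_j}(y)},\qquad
\ell_{\rm clf}(\theta)=-\frac1N\sum_{i=1}^N\log w_i^\theta(Y_i),\qquad
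\ell_{\rm DSM}(\theta)=\Big\|\nabla\log p_\tau^\theta(\tilde Y)+\frac Z{\gamma(\tau)}\Big\|^2. \tag{3}$$

Put $\ell=\ell_{\rm clf}+\ell_{\rm DSM}$, and write $\mathcal L_{\rm clf}$, $\mathcal L_{\rm DSM}$ and $\mathcal L$ for the expectations. Let $\mathcal L^M$ be the average of $\ell$ over $M$ independent draws, and let $\hat\theta^M$ be a measurable minimizer of $\mathcal L^M$.

As in the original theorem, the model contains the truth: $p_t^{\theta^\star}=p_t$ for some $\theta^\star$ and all $t$. We also take $\mathcal L_{\rm DSM}(\theta^\star)<\infty$, since otherwise the loss is infinite for every $\theta$.

### 2.2 On the limitations of the existing proof

For uniqueness, the original proof shows that minimizers of $\mathcal L_{\rm clf}$ have the form $\kappa(y)p_t(y)$. It then eliminates $\kappa$ using DSM, normalization and connectedness of the union of the supports.

For the limit law, it makes three assumptions on DSM (Assumptions D.1–D.3). It computes the classification Hessian, gradient mean and gradient covariance by separate expansions (Lemmas D.4–D.6). It proves a limit theorem at fixed times (Lemma D.7), and then repeats the argument at random times.

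The limit theorem is announced under mild regularity assumptions, some of which are not listed. The consistency step needs a well-separated minimum, and the Taylor step discards a remainder. We state the usual conditions for these two steps as (R1) and (R2) in Appendix A.4. Appendix B shows that the conclusions can fail without them.

## 3 Proving consistency via the excess loss

Pick a label $c$ uniformly from $\{1,\dots,N\}$, independently of the draw, and set $Y=Y_c$. We measure the error of the model in the two tasks by

$$r(\theta)=\log\frac{w_c^\theta(Y)}{w_c^{\theta^\star}(Y)},\qquad
\Delta(\theta)=\nabla\log p_\tau^\theta(\tilde Y)-\nabla\log p_\tau(\tilde Y).$$

Let $\phi(x)=e^x-1-x$, which is positive except at $x=0$. Since $e^{r(\theta)}$ is a likelihood ratio for the label, it has mean one. We may therefore replace $-r$ by $\phi(r)$ under the expectation, and Lemma A.1 gives

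$$\mathcal L_{\rm clf}(\theta)-\mathcal L_{\rm clf}(\theta^\star)=\mathbb E\,\phi(r(\theta)),\qquad
\mathcal L_{\rm DSM}(\theta)-\mathcal L_{\rm DSM}(\theta^\star)=\mathbb E\|\Delta(\theta)\|^2. \tag{4}$$

We keep the original numbering of the propositions. The first one follows from the sign of $\phi$.

**Proposition 3.1.** *The parameter $\theta^\star$ minimizes $\mathcal L_{\rm clf}$.*

For uniqueness, we reverse the original order and look at the score term first. Because $p_t$ is positive everywhere, $\Delta=0$ already determines $p_t^\theta$ up to a number. For normalized models this finishes the proof, and the minimizers of $\mathcal L_{\rm clf}$ need not be described.

**Proposition 3.2 (Uniqueness, informal).** *A normalized model minimizes $\mathcal L$ exactly when $p_t^\theta=p_t$ at all times. An unnormalized model has one further degree of freedom, a constant factor common to all times.*

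For the limit law, note that $r$ and $\Delta$ vanish at $\theta^\star$, and that $\phi(x)=x^2/2+O(x^3)$. At $\theta^\star$, both integrands in (4) therefore have zero gradient and a Hessian made of first derivatives only.

**Proposition 3.3 (Consistency, informal).** *The estimator $\hat\theta^M$ converges in probability to $\theta^\star$, and $\sqrt M(\hat\theta^M-\theta^\star)$ converges in law to $\mathcal N(0,\Sigma)$, with $\Sigma$ given in (7). Its asymptotic mean squared error is $\operatorname{tr}(\Sigma)/M$.*

Appendix A gives the precise statements and complete proofs. The two arguments compare as follows.

| Step | Original proof | This proof |
|---|---|---|
| Uniqueness | Unknown function $\kappa(y)$, connected supports | A function with zero gradient on $\mathbb R^d$ is constant |
| Gradient mean | Lemma D.5, Assumption D.2 | First derivative of Lemma A.1 |
| Hessian | Lemma D.4, Assumption D.1 | Second derivative of Lemma A.1 |
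| Gradient covariance | Lemma D.6, Assumption D.3 | Covariances of independent terms add |
| Limit law | Fixed times, then random times | One application of the central limit theorem |

## 4 Connection to other works

**Classification as a likelihood.** The tools used here are classical, and our contribution is their arrangement into a short proof. OuYang et al. (2026) use the posterior of the label to motivate their loss and to prove Proposition 3.1. Treating a sampling label as a random response goes back to case-control studies (Prentice & Pyke, 1979) and reverse logistic regression (Geyer, 1994). The expression $\mathbb E\phi(r)$ is a standard form of the Kullback–Leibler divergence, and the derivatives of $\mathbb Ee^r=1$ are the identities of Bartlett (1953). The passage from derivatives to a limit law is the usual one for M-estimators (van der Vaart, 1998, Chapter 5), which we write out in full.

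**Noise-contrastive estimation.** The original computations extend those of Gutmann & Hyvärinen (2012). Closest to our viewpoint, Ma & Collins (2018) analyze a ranking loss on finite spaces as a cross-entropy between posteriors. Yadin et al. (2024) and Aggarwal et al. (2025) also combine noise-level classification with denoising or score losses. Yu et al. (2026) give consistency and an error expansion for a binary classifier that perturbs both space and time. Those two results concern a single logistic loss, and so a different estimator from the one studied here.

**Score matching.** The second identity in (4) is due to Vincent (2011), and identification of a positive density from its score is due to Hyvärinen (2005). This identification is compatible with the mode blindness seen in practice. For well-separated modes, wrong mode weights give a positive but very small excess loss (Koehler et al., 2023; Lütke Schwienhorst et al., 2026).

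## 5 Conclusion

Optimality, uniqueness and the asymptotic covariance of `DiffCLF` all follow from writing the excess loss in the form (4). Independence within a draw is needed only to evaluate the covariance of the gradient. If samples are shared across noise levels, the same proof gives the limit law with $V$ in (7) replaced by $\operatorname{Cov}(\nabla_\theta\ell(\theta^\star))$. We have kept $N$ fixed, and do not treat the separate results of OuYang et al. (2026) on the limit $N\to\infty$.

## References

- Aggarwal, R., Chen, J., Boffi, N. M., and Koes, D. R. BoltzNCE: Learning likelihoods for Boltzmann generation with stochastic interpolants and noise contrastive estimation. arXiv:2507.00846, 2025.
- Bartlett, M. S. Approximate confidence intervals. *Biometrika*, 40, 1953.
- Billingsley, P. *Convergence of Probability Measures*, 2nd edition. Wiley, 1999.
- Geyer, C. J. Estimating normalizing constants and reweighting mixtures. Technical Report 568, School of Statistics, University of Minnesota, 1994.
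- Gutmann, M. U. and Hyvärinen, A. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 13, 2012.
- Hyvärinen, A. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.
- Koehler, F., Heckett, A., and Risteski, A. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.
- Lütke Schwienhorst, B., Klein, N., and Lederer, J. Diffusion-based denoising beats vanilla score matching in parameter estimation: A theoretical explanation. arXiv:2605.22950, 2026.
- Ma, Z. and Collins, M. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. arXiv:1809.01812, 2018.
- OuYang, R., Grenioux, L., and Hernández-Lobato, J. M. A diffusive classification loss for learning energy-based generative models. *ICML*, 2026. arXiv:2601.21025.
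- Prentice, R. L. and Pyke, R. Logistic disease incidence models and case-control studies. *Biometrika*, 66, 1979.
- van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.
- Vincent, P. A connection between score matching and denoising autoencoders. *Neural Computation*, 23, 2011.
- Wald, A. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20, 1949.
- Yadin, S., Elata, N., and Michaeli, T. Classification diffusion models: Revitalizing density ratio estimation. arXiv:2402.10095, 2024.
- Yu, H., OuYang, R., Kaushik, P., Klami, A., Gutmann, M. U., and Chehab, O. Learning energy-based models from stochastic interpolants using spatiotemporal differences. arXiv:2605.26850, 2026.

---

# Appendix

## Outline of Appendix

- Appendix A proves the lemma and the three propositions.
- Appendix B gives counterexamples that explain the regularity conditions. The proofs do not depend on it.

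## A Proofs of propositions

### A.1 The lemma

**Lemma A.1.** *For every $\theta$,*

$$\mathbb E[-r(\theta)\mid\mathbf t,Y]=\mathbb E[\phi(r(\theta))\mid\mathbf t,Y], \tag{5}$$

$$\mathbb E[\ell_{\rm DSM}(\theta)-\ell_{\rm DSM}(\theta^\star)\mid\tau,\tilde Y]=\|\Delta(\theta)\|^2. \tag{6}$$

*Consequently (4) holds, with values in $[0,\infty]$.*

*Proof.* By Bayes' rule, $\mathbb P(c=i\mid\mathbf t,Y)=w_i^{\theta^\star}(Y)$. Hence

$$\mathbb E[e^{r(\theta)}\mid\mathbf t,Y]=\sum_iw_i^\theta(Y)=1,$$

which is (5). Next, let $\varepsilon=\nabla\log p_\tau(\tilde Y)+Z/\gamma(\tau)$. Then

$$\ell_{\rm DSM}(\theta)-\ell_{\rm DSM}(\theta^\star)=\|\Delta(\theta)\|^2+2\langle\varepsilon,\Delta(\theta)\rangle,$$

and $\mathbb E[\varepsilon\mid\tau,\tilde Y]=0$ by (2). This is (6).

Since $\mathcal L_{\rm clf}(\theta)=-\mathbb E\log w_c^\theta(Y)$, taking expectations gives (4). This is legitimate because both losses are nonnegative and have finite mean at $\theta^\star$. Indeed, $\mathcal L_{\rm clf}(\theta^\star)$ is an average entropy on $N$ labels, so it is at most $\log N$. ∎

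### A.2 Proof of Proposition 3.1

Since $\phi\ge0$, (4) gives $\mathcal L_{\rm clf}(\theta)\ge\mathcal L_{\rm clf}(\theta^\star)$ for every $\theta$. ∎

### A.3 Proof of Proposition 3.2

**Proposition 3.2 (Formal).** *A parameter $\theta$ minimizes $\mathcal L$ if and only if there is a constant $a$ such that $p_t^\theta=e^ap_t$ for almost every $t$. If the model is normalized, then $a=0$. If the model is continuous in $t$, the equality holds for every $t\in[0,T]$.*

The original statement is the normalized case. Its conclusion at every time presupposes continuity, because $\mathcal L$ does not depend on a null set of times.

*Proof.* By (4), $\theta$ is a minimizer if and only if $\Delta(\theta)=0$ and $r(\theta)=0$ almost surely. Since $p_t>0$, the first condition says that for almost every $t$ the function $\log(p_t^\theta/p_t)$ has zero gradient almost everywhere on $\mathbb R^d$. It is therefore a constant $a(t)$. For a normalized model $a(t)=0$, as claimed.

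For a general model,

$$r(\theta)=a(t_c)-\log\sum_jw_j^{\theta^\star}(Y)e^{a(t_j)}.$$

Every label has positive probability given $(\mathbf t,Y)$, so $r(\theta)=0$ forces $a(t_1)=a(t_2)$ almost surely. As $t_1$ and $t_2$ are independent, $a(\cdot)$ is almost everywhere constant.

Conversely, a common constant factor changes neither loss in (3). Finally, continuity extends the equality from almost every $t$ to every $t$. ∎

*Remark A.2 (Densities with zeros).* Connectedness matters only outside the framework (1), where the original argument still applies. Take $\mathbb E\|\Delta\|^2$ as the score term. Suppose that $p_t$ and $p_t^\theta$ are nonnegative, jointly continuous and $C^1$ in $y$, that $p_t^\theta>0$ on $\Omega_t=\{p_t>0\}$, and that $\Omega=\bigcup_t\Omega_t$ is connected.

Now $\mathbb Ee^r\le1$, so the first equality in (4) becomes "$\ge$", and a minimizer still has $r=0$ and $\Delta=0$. The first condition makes the two posteriors equal. By continuity, $p_t^\theta p_s=p_s^\theta p_t$ on $\Omega_s$ for all $s,t$. Thus $p_t^\theta=\kappa p_t$ on $\Omega$, where $\kappa=p_s^\theta/p_s$ on each open set $\Omega_s$. The second condition makes $\kappa$ locally constant, hence constant. Normalization on $\Omega$ then gives $\kappa=1$.

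### A.4 Proof of Proposition 3.3

Let $\Theta\subseteq\mathbb R^k$. The two regularity conditions are the following.

- **(R1) Separation.** For every $\delta>0$, $\inf_{\|\theta-\theta^\star\|\ge\delta}\mathcal L(\theta)>\mathcal L(\theta^\star)$.
- **(R2) Smoothness.** The set $\Theta$ contains a closed ball $B$ centered at $\theta^\star$ on which $\log p_t^\theta(y)$ and $\nabla\log p_t^\theta(y)$ are $C^2$ in $\theta$, for almost every $(t,y)$. Each of the $N+1$ terms of $\ell$ has a square-integrable gradient at $\theta^\star$, and a Hessian bounded on $B$ by an integrable random variable $K$.

By Fatou's lemma, (R1) is automatic when $\Theta$ is compact, $\ell$ is continuous in $\theta$, and $\theta^\star$ is the only minimizing parameter.

We use the same quantities as OuYang et al. (2026), with all derivatives taken at $\theta^\star$:

$$D_i=\nabla_\theta\log w_i^\theta(Y_i)=\nabla_\theta\log p_{t_i}^\theta(Y_i)-\sum_jw_j^{\theta^\star}(Y_i)\,\nabla_\theta\log p_{t_j}^\theta(Y_i),$$

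$$\mathcal I=\frac1N\sum_i\mathbb E[D_iD_i^\top],\qquad
\mathcal P_t=\mathbb E[\nabla_\theta^2\ell_{\rm DSM}\mid\tau=t],\qquad
\mathcal P=\mathbb E\,\mathcal P_\tau,\qquad
\mathcal C=\mathbb E\operatorname{Cov}(\nabla_\theta\ell_{\rm DSM}\mid\tau).$$

Their hypotheses are:

- **(a)** $\sup_\theta|\mathcal L^M(\theta)-\mathcal L(\theta)|\to0$ in probability.
- **(b)** $\mathcal I$ has full rank.
- **(c)** Every $\mathcal P_t$ is positive definite.

**Proposition 3.3 (Formal).** *Assume (R1), (R2) and (a). Assume also that $H=\mathcal I+\mathcal P$ is invertible, which holds under either (b) or (c). Then:*

1. *(Consistency) $\hat\theta^M\to\theta^\star$ in probability.*
2. *(Asymptotic normality) $\sqrt M(\hat\theta^M-\theta^\star)\to\mathcal N(0,\Sigma)$ in law, where*

$$\Sigma=H^{-1}VH^{-1},\qquad V=\frac1{N^2}\sum_{i=1}^N\mathbb E\operatorname{Cov}(D_i\mid\mathbf t)+\mathcal C. \tag{7}$$

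3. *(Error) The limit law of $M\|\hat\theta^M-\theta^\star\|^2$ has mean $\operatorname{tr}\Sigma$.*

*Proof.* **Step 1 (differentiate the lemma).** The conditional expectations in (5) are finite sums whose weights do not depend on $\theta$. The one in (6) averages an affine function of $\varepsilon$. Both therefore commute with $\nabla_\theta$.

At $\theta^\star$ we have $r=0$, $\Delta=0$ and $\nabla_\theta r=D_c$. Moreover $\phi'(0)=0$ and $\phi''(0)=1$. Differentiating (5) and (6) once at $\theta^\star$ gives

$$\mathbb E[D_c\mid\mathbf t,Y]=0,\qquad\mathbb E[\nabla_\theta\ell_{\rm DSM}\mid\tau,\tilde Y]=0. \tag{8}$$

Let $J$ be the Jacobian of $\Delta$ at $\theta^\star$. Differentiating twice and taking expectations gives

$$\mathbb E\nabla_\theta^2\ell_{\rm clf}=\mathbb E[-\nabla_\theta^2r]=\mathbb E[D_cD_c^\top]=\mathcal I,\qquad
\mathbb E\nabla_\theta^2\ell_{\rm DSM}=\mathcal P=2\,\mathbb E[J^\top J].$$

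So $\mathbb E\nabla_\theta^2\ell(\theta^\star)=H$. Both summands of $H$ are positive semidefinite, so either (b) or (c) makes it invertible.

Given the times, the gradient

$$\nabla_\theta\ell(\theta^\star)=-\frac1N\sum_iD_i+\nabla_\theta\ell_{\rm DSM}(\theta^\star)$$

has mean zero by (8), and its $N+1$ terms are independent. Adding their conditional covariances and averaging over the times shows that its covariance is $V$.

**Step 2 (pass to the limit).** Since $\hat\theta^M$ minimizes $\mathcal L^M$,

$$\mathcal L(\hat\theta^M)-\mathcal L(\theta^\star)\le2\sup_\theta|\mathcal L^M(\theta)-\mathcal L(\theta)|.$$

With (a) and (R1), this proves claim 1.

Put $u_M=\hat\theta^M-\theta^\star$ and $g_M=\nabla_\theta\mathcal L^M(\theta^\star)$. With probability tending to one, $\hat\theta^M$ is interior to $B$, and then

$$0=\nabla_\theta\mathcal L^M(\hat\theta^M)=g_M+H_Mu_M,\qquad H_M=\int_0^1\nabla_\theta^2\mathcal L^M(\theta^\star+su_M)\,\mathrm ds. \tag{9}$$

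For $\delta$ smaller than the radius of $B$, let $\omega_\delta=\sup_{\|\theta-\theta^\star\|\le\delta}\|\nabla_\theta^2\ell(\theta)-\nabla_\theta^2\ell(\theta^\star)\|$, and let $\bar\omega_\delta$ be its average over the $M$ draws. When $\|u_M\|\le\delta$,

$$\|H_M-H\|\le\|\nabla_\theta^2\mathcal L^M(\theta^\star)-H\|+\bar\omega_\delta. \tag{10}$$

By the law of large numbers, the right side tends to $\mathbb E\omega_\delta$. By dominated convergence, $\mathbb E\omega_\delta\to0$ as $\delta\to0$. Hence $H_M\to H$ in probability.

By Step 1 and the central limit theorem, $\sqrt Mg_M\to\mathcal N(0,V)$ in law. Slutsky's lemma applied to (9) gives claim 2, and claim 3 follows. ∎

Claim 3 is the sense in which the original argument supports the formula $\mathbb E\|\hat\theta^M-\theta^\star\|^2\approx\operatorname{tr}(\Sigma)/M$. As a statement about actual moments, that formula needs further hypotheses (Example B.3). The following supplement provides them.

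**Corollary A.3.** *Suppose in addition that $\Theta$ is compact, $\ell$ is continuous in $\theta$, and $\ell(\theta^\star)$ and $K$ are square integrable. Then $M\,\mathbb E\|\hat\theta^M-\theta^\star\|^2\to\operatorname{tr}\Sigma$.*

*Proof.* For nonnegative integrable variables converging in law to an integrable limit, convergence of the means to the mean of the limit is equivalent to uniform integrability (Billingsley, 1999, Theorems 3.5 and 3.6). Let $\bar\xi$ be an average of $M$ i.i.d. centered square-integrable vectors. By this criterion and the central limit theorem, $M\|\bar\xi\|^2$ is uniformly integrable. In particular, for $\eta>0$,

$$M\,\mathbb P(\|\bar\xi\|\ge\eta)\le\eta^{-2}\,\mathbb E\big[M\|\bar\xi\|^2\,\mathbf 1_{\|\bar\xi\|\ge\eta}\big]\to0. \tag{11}$$

Let $\lambda>0$ be the least eigenvalue of $H$, and fix $\delta$ with $\mathbb E\omega_\delta<\lambda/2$. Let $E_M$ be the event that $\|u_M\|\ge\delta$ or that the right side of (10) exceeds $\lambda/2$. By (9) and (10),

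$$M\|u_M\|^2\le4\lambda^{-2}M\|g_M\|^2+M\operatorname{diam}(\Theta)^2\,\mathbf 1_{E_M}.$$

The first term is uniformly integrable, so it suffices to show that $\mathbb P(E_M)=o(1/M)$. The part of $E_M$ involving (10) is covered by (11).

For the other part we use the covering argument of Wald (1949). Fix $\theta$ with $\|\theta-\theta^\star\|\ge\delta$. The nonnegative variables

$$f_n=\min\Big\{n,\ \inf_{\|\theta'-\theta\|<1/n}\ell(\theta')\Big\}$$

increase to $\ell(\theta)$. So for some $n$ the square-integrable variable $f_n-\ell(\theta^\star)$ has positive mean. If $\|\hat\theta^M-\theta\|<1/n$, its sample average is at most zero, which has probability $o(1/M)$ by (11). Finitely many such balls cover $\{\theta\in\Theta:\|\theta-\theta^\star\|\ge\delta\}$. ∎

## B The regularity conditions cannot be omitted

In all three examples $T=1$, $\gamma\equiv1$ and $X_t\sim\mathcal N(0,\mathrm I_d)$. The model is $p_t^\theta=\mathcal N(\mu_t(\theta),2\mathrm I_d)$, with a scalar parameter, bounded means and $\theta^\star=0$. By (4),

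$$\mathcal L(\theta)-\mathcal L(0)\ge\tfrac14\,\mathbb E\|\mu_\tau(\theta)\|^2. \tag{12}$$

In each case $\mu_t'(0)=(1+t)v$ for some $v\neq0$. Then $D_i=\frac12(t_i-\bar t\,)\,v^\top Y_i$, where $\bar t$ is the mean of $t_1,\dots,t_N$, and $\mathcal P_t=\frac12(1+t)^2\|v\|^2$. So (b) and (c) hold, and $\Sigma>0$.

The loss $\ell$ is Lipschitz in the $N+1$ means on which it depends, with a square-integrable Lipschitz constant. If $\Theta$ is bounded and the $\mu_t$ are uniformly Lipschitz, (a) follows from the law of large numbers on a finite grid.

**Example B.1 (No separation).** Take $d=2$, $\Theta=(-\pi,\pi)$ and the familiar figure-eight curve

$$\mu_t(\theta)=(1+t)(\sin2\theta,\ \sin\theta).$$

Conditions (a) and (R2) hold, and $0$ is the only minimizer of $\mathcal L$ by (12). The curve has compact image, so $\mathcal L^M$ attains its minimum. Almost surely it does not do so at $0$, because $g_M$ has a density.

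Reflecting the first coordinate of all samples and noises preserves their law. It sends a minimizer $\theta\neq0$ to the minimizer $\operatorname{sign}(\theta)\pi-\theta$. So for every $M$, with probability at least $1/2$, some minimizer satisfies $|\theta|\ge\pi/2$. Consistency fails.

**Example B.2 (No integrable bound on the Hessian).** Let $b$ be smooth, odd and nondecreasing, with $b=0$ on $[0,\frac12]$ and $b=1$ on $[1,\infty)$. Take $d=1$, $\Theta=[-1,1]$, $\mu_0(\theta)=\theta$, and

$$\mu_t(\theta)=(1+t)\theta+b(\theta/t^2)\qquad(t>0).$$

Since $|\mu_t(\theta)|\ge1$ for $0<t\le\sqrt{|\theta|}$, (12) gives $\mathcal L(\theta)-\mathcal L(0)\ge\sqrt{|\theta|}/4$. In particular, (R1) holds.

Each $\mu_t$ is monotone and bounded by $3$. Hence $\ell$ is a difference of two continuous nondecreasing functions of $\theta$ with square-integrable bounds. For each of these functions, choose $n+1$ grid points between which its mean has equal increments. By monotonicity and Chebyshev's inequality, its sample average is uniformly within $O_{\mathbb P}(1/n+\sqrt{n/M})$ of its mean.

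Taking $n=\lceil M^{1/3}\rceil$ gives $\sup|\mathcal L^M-\mathcal L|=O_{\mathbb P}(M^{-1/3})$. Thus (a) holds and $\hat\theta^M=O_{\mathbb P}(M^{-2/3})$. So $\sqrt M\hat\theta^M\to0$ in probability although $\Sigma>0$, and claim 2 fails.

**Example B.3 (No moment convergence on an unbounded parameter set).** Start from $d=1$, $\Theta=[-1,1]$ and $\mu_t(\theta)=(1+t)\theta$. For every $M$ and every open interval $A\subset\Theta$, we have $\mathbb P(\hat\theta^M\in A)>0$. Indeed, when all times coincide the classification loss is constant. The DSM loss is then a strictly convex quadratic, whose minimizer can be placed in $A$ by a choice of samples. All minimizers remain in $A$ under small perturbations of the times and samples.

Choose disjoint open intervals $A_M\subset(\frac12,1)$. Relabel the parameters by translating the $A_M$ to disjoint intervals, with $A_M$ moved beyond $1+\mathbb P(\hat\theta^M\in A_M)^{-1/2}$. Conditions (a)–(c), (R1) and (R2) still hold. However, $\mathbb E|\hat\theta^M|^2\ge1$ for every $M$.
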